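# Optimal bounds on the joint fluctuations of heat and information flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three integral fluctuation theorems constrain the heat and information flow of a Brownian particle under continuous feedback. We show that they are corners of a continuous family of constraints, which we determine exactly. Consider smooth bipartite diffusions with additive thermal noise. Let $Q$ be the absorbed heat in units of temperature, $S$ the information flow plus the system's entropy change, and $\Gamma$ the phase-space contraction. Then $\langle e^{\lambda_1Q-\lambda_2S-\lambda_3\Gamma}\rangle\le1$ for all such systems and all times if and only if the numbers $1-2\lambda_i$ are the off-diagonal entries of a correlation matrix. For underdamped particles with linear friction, this yields a closed-form, finite-time bound on the joint distribution of $Q$ and $S$, valid for nonlinear forces and controllers. For a free particle with a freely chosen sensor and controller, its exponent is optimal at every point. For finite-state systems and $0<\lambda_2<1$, we find the largest growth rate of $\langle e^{\lambda_1Q-\lambda_2S}\rangle$ over all finite memories. Both optima obey a Gallavotti–Cohen symmetry that individual demons need not have.

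## I. Introduction

A Maxwell's demon can draw heat steadily from a single bath only by gathering information about the system it controls [1]. For continuous feedback, the relevant measure is the information flow [2]. Heat and information vary from run to run, and their joint statistics are constrained by integral fluctuation theorems (IFTs) [3–6]. Rosinberg and Horowitz [5] defined the fluctuating information flow for diffusions and obtained three IFTs for a feedback-cooled particle. They also computed the joint large deviations of heat and information for a linear controller. This leaves a basic question: which joint fluctuations are possible when the controller is arbitrary?

The answer is known for averages. The information flow needed to maintain a given kinetic temperature obeys a bound stricter than the second law [7–9]. Less is known about fluctuations. Uncertainty relations [10] show that they cannot be too small, but do not limit how likely an exceptionally good run can be. Recent work on the stochastic information flow concerns its evaluation along trajectories [11] and the derivation of its fluctuation theorems [12]. To our knowledge, no optimal controller-independent bound on the joint distribution has been given.

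This Letter provides one. We first classify the universal exponential inequalities among heat, information flow and phase-space contraction in diffusions with additive thermal noise. For feedback cooling of a free particle, we then find the smallest possible large-deviation cost of every combination of heat and information. Finally, we solve the corresponding problem for the generating function of jump processes. The proofs are completed in the Supplemental Material (SM).

## II. Setup

A system $x\in\mathbb R^n$ and a controller $y$ of any finite dimension obey the Itô equations

$$
dx=(R+DF)\,dt+\sqrt2\,\sigma\,dW,\qquad dy=G\,dt+\sigma'\,dW'. \tag{1}
$$

The Wiener processes $W$ and $W'$ are independent. The matrix $\sigma$ is constant, and $D=\sigma\sigma^{\mathsf T}$ may be singular. The reversible drift $R$ satisfies $\nabla_x\cdot R=0$, and $F$ is the thermodynamic force associated with the bath. We set $k_B=1$.

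Throughout, $R,F,G,\sigma'$ are smooth functions of $(x,y,t)$, the process does not explode, and its density $p_t(x,y)$ is smooth and positive. Finitely many switching times are allowed, with smoothness on each closed interval between them. We do not assume stationarity or linearity, and the controller may be absent.

For an underdamped particle at temperature $T$, take

$$
x=(r,v),\quad R=\Big(v,\frac{f(r,y,t)}m\Big),\quad F=\Big(0,-\frac{mv}T\Big),\quad D=\mathrm{diag}\Big(0,\frac{\gamma T}{m^2}\Big).
$$

The force $f$ is arbitrary, and interacting particles are described in the same way. An example is the free-particle cooling model of Refs. [5,7], in which the position drops out:

$$
m\dot v=-\gamma v-\kappa y+\xi,\qquad \tau\dot y=v-y+\eta. \tag{2}
$$

Here $\xi$ and $\eta$ are white noises of intensities $2\gamma T$ and $\Delta$. For an overdamped particle of mobility $\mu$ in a potential $U(x,y,t)$, take $R=0$, $F=-\nabla_xU/T$ and $D=\mu T$.

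## III. Observables along a trajectory

Let $J^x=(R+DF)p-D\nabla_xp$ be the system's probability current. On $[0,t]$, with $\circ$ denoting Stratonovich integration, define

$$
\begin{aligned}
Q&=-\int F\circ(dx-R\,dt'),\\
S&=\int\Big[\frac{\nabla_x\cdot J^x}{p}\,dt'-\nabla_x\ln p\circ dx\Big],\\
\Gamma&=-\int\nabla_x\cdot(DF)\,dt'.
\end{aligned} \tag{3}
$$

The first quantity is the absorbed heat divided by $T$. The second is the change of the joint stochastic entropy due to the motion of $x$. It equals $I+\Delta s$, where $I$ is the integrated information current of Ref. [5] and $\Delta s=\ln[p_0(x_0)/p_t(x_t)]$. As in the IFTs, we keep this boundary term throughout. In a steady state, $\langle S\rangle=\langle I\rangle$.

The third quantity is the phase-space contraction caused by the bath. For underdamped particles it is the constant $\Gamma=t\sum_i\gamma_i/m_i$, summed over velocity components. In the overdamped example, $\Gamma=\mu\int\nabla_x^2U\,dt'$.

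## IV. Fluctuation inequalities

Consider the generating function

$$
Z(\lambda,t)=\big\langle e^{\lambda_1Q-\lambda_2S-\lambda_3\Gamma}\big\rangle .
$$

Normalization and the three IFTs of Ref. [5] state that $Z=1$ at

$$
\lambda=(0,0,0),\quad(1,1,0),\quad(1,0,1),\quad(0,1,1). \tag{4}
$$

Hölder's inequality then gives $Z\le1$ on the tetrahedron with these vertices. The full region is strictly larger.

**Theorem 1.** *Put $z_i=1-2\lambda_i$. The inequality $Z(\lambda,t)\le1$ holds for every system of Sec. II and every $t$ if and only if*

$$
\mathbf C(\lambda)=\begin{pmatrix}1&z_1&z_2\\ z_1&1&z_3\\ z_2&z_3&1\end{pmatrix}
\quad\text{is positive semidefinite.} \tag{5}
$$

*At no point other than the four in (4) can $Z=1$ hold for all systems and times.*

The set (5) is known as the elliptope [13]. To prove sufficiency, we introduce $A=\int F\cdot DF\,dt'\ge0$ and two families of weights,

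$$
\begin{aligned}
M_a&=\exp\big[a(Q-\Gamma)+a(1-a)A\big],\\
N_b&=\exp\big[b(Q+\Gamma)-(S+\Gamma)+b(1-b)A\big].
\end{aligned} \tag{6}
$$

For all real $a$ and $b$, they satisfy $\langle M_a\rangle\le1$ and $\langle N_b\rangle\le1$ (SM A). They are Girsanov weights for a change of drift in forward and in reversed time, respectively. Families of IFTs obtained by varying the reversed dynamics appear in Ref. [14], and the pairing of forward and backward martingales goes back to Lyons and Zheng [15].

Both weights contain the same unwanted observable $A$, so it can be eliminated. For $0<\lambda_2<1$, choose

$$
1-2a=\frac{z_1+z_3}{1+z_2},\qquad 1-2b=\frac{z_1-z_3}{1-z_2}.
$$

Then, on every trajectory,

$$
M_a^{1-\lambda_2}N_b^{\lambda_2}
=\exp\Big[\lambda_1Q-\lambda_2S-\lambda_3\Gamma+\frac{\det\mathbf C}{16\lambda_2(1-\lambda_2)}\,A\Big], \tag{7}
$$

where $\det\mathbf C=1+2z_1z_2z_3-z_1^2-z_2^2-z_3^2$. By Hölder's inequality, the left side has mean at most one. Under (5), the last term in the exponent is nonnegative, so $Z\le1$. The remaining points of (5) are $(a,0,a)$ and $(b,1,1-b)$ with $a,b\in[0,1]$, and these follow directly from (6). Necessity and the last assertion are proved in SM B.

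For $\lambda_1,\lambda_2\in[0,1]$, the smallest $\lambda_3$ allowed by (5) is

$$
\varphi(\lambda_1,\lambda_2)=\Big(\sqrt{\lambda_1(1-\lambda_2)}-\sqrt{\lambda_2(1-\lambda_1)}\Big)^2=\sin^2(\theta_1-\theta_2), \tag{8}
$$

where $\lambda_i=\sin^2\theta_i$ and $0\le\theta_i\le\pi/2$. The tetrahedron gives only $|\lambda_1-\lambda_2|$. For example, an underdamped particle obeys $\langle e^{(3Q-S)/4}\rangle\le e^{\gamma t/4m}$, whereas the IFTs give $e^{\gamma t/2m}$.

The argument also applies to several independent baths $j$. For $\lambda_{1j},\lambda_2\in[0,1]$,

$$
\Big\langle\exp\Big\{\sum_j\big[\lambda_{1j}Q_j-\varphi(\lambda_{1j},\lambda_2)\Gamma_j\big]-\lambda_2S\Big\}\Big\rangle\le1. \tag{9}
$$

This has content even without a controller, when $S=\Delta s$. For an underdamped engine between two baths, take $\lambda_{1j}=\zeta T_j$ and $\lambda_2=\zeta T_0$, with $\sqrt{T_0}=\sum_j\Gamma_j\sqrt{T_j}/\sum_j\Gamma_j$. Over a cycle, Jensen's inequality and the limit $\zeta\to0$ bound the mean work by the Curzon–Ahlborn value [16], $\Gamma_h\Gamma_c(\sqrt{T_h}-\sqrt{T_c})^2/(\Gamma_h+\Gamma_c)$. Equation (9) extends that bound to fluctuations.

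## V. Fluctuations under feedback cooling

### A. Large deviation analysis

We now take underdamped particles, for which $\Gamma$ is a positive constant proportional to $t$. Define

$$
B(q,s)=\max_{\lambda_1,\lambda_2\in[0,1]}\big[\lambda_1q-\lambda_2s-\varphi(\lambda_1,\lambda_2)\big]. \tag{10}
$$

The maximum can be computed explicitly (SM C):

$$
B(q,s)=
\begin{cases}
0,& q<1,\ \ (1-q)(1+s)\ge1,\\
q-s,& q>-1,\ \ (1+q)(1-s)\ge1,\\
q-1,& q>1,\ \ (q-1)(s-1)\ge1,\\
-s-1,& q<-1,\ \ (q+1)(s+1)\ge1,\\[2pt]
\dfrac{(qs+q-s)^2}{4qs},&\text{otherwise.}
\end{cases} \tag{11}
$$

**Theorem 2.**

*(a) For underdamped particles with linear friction, under any forces and controller allowed in Sec. II,*

$$
\big\langle e^{\lambda_1Q-\lambda_2S}\big\rangle\le e^{\Gamma\varphi(\lambda_1,\lambda_2)},\qquad
P(Q\ge q\Gamma,\ S\le s\Gamma)\le e^{-\Gamma B(q,s)} \tag{12}
$$

*for all $t>0$, all $\lambda_1,\lambda_2\in[0,1]$ and all real $q,s$.*

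*(b) Given $\lambda_1,\lambda_2\in[0,1]$ and $\delta>0$, one can choose $\kappa,\tau,\Delta$ so that the stationary model (2) satisfies $\langle e^{\lambda_1Q-\lambda_2S}\rangle\ge e^{\Gamma(\varphi-\delta)}$ for all $t$.*

*(c) Given $(q,s)\in\mathbb R^2$ and $\delta>0$, one can choose the controller in (2) so that, for all large $t$,*

$$
P\big(|Q/\Gamma-q|<\delta,\ |S/\Gamma-s|<\delta\big)\ge e^{-\Gamma[B(q,s)+\delta]}. \tag{13}
$$

*In the last case of (11), the model can be taken stationary. In the other cases, it suffices to switch $\Delta$ once, at a fixed fraction of $t$.*

Part (a) follows from Theorem 1 and Markov's inequality. Parts (b) and (c) are proved in SM B and C. Since $\varphi\ge0$, the bounds (12) also hold for overdamped systems with $\mu\nabla_x^2U\le k_{\max}$, where $k_{\max}>0$, on replacing $\Gamma$ by $k_{\max}t$.

By (12), no controller gives the event in (13) a probability above $e^{-\Gamma(B-2\delta)}$. For a free particle, $B$ is therefore the exact lower envelope of the joint large-deviation costs of all these demons. Nonlinear feedback and larger memories cannot improve on the linear filter.

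The first four cases of (11) correspond to the four points (4). In the fifth case, $B$ strictly exceeds all four affine expressions, so none of the IFTs gives the correct exponent.

The known bound on averages is the zero set of $B$. Indeed, when the means exist, Jensen's inequality and (12) give $B(\langle Q\rangle/\Gamma,\langle S\rangle/\Gamma)=0$. For one particle in a steady state, $\langle Q\rangle/\Gamma=1-T_{\rm kin}/T$. We thus recover $\langle I\rangle\ge\Gamma(T/T_{\rm kin}-1)$ [7–9].

The extremal controllers are fast and have high gain. They hold the particle at the temperature $\kappa\Delta/2$, like an effective second bath (compare Ref. [12]). The rare event is realized by biasing the thermal noise alone, which changes the effective friction. A similar mechanism was observed numerically for excess cooling in Ref. [5].

Finally, $\varphi$ is invariant under $(\lambda_1,\lambda_2)\to(1-\lambda_1,1-\lambda_2)$, and hence

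$$
B(q,s)-B(-q,-s)=q-s. \tag{14}
$$

This is the Gallavotti–Cohen symmetry for the partial entropy production $S-Q$. Rosinberg and Horowitz found no such symmetry for their individual demon. It reappears in the envelope.

### B. Power and efficiency of a single run

The efficiency $Q/S$ fluctuates from run to run [5,17]. For $q,\epsilon>0$ with $|1-\epsilon|\le q\le1+\epsilon$, every system in Theorem 2(a) obeys

$$
P\big(Q\ge q\Gamma,\ Q\ge\epsilon S\big)\le\exp\Big[-\Gamma\,\frac{(q+\epsilon-1)^2}{4\epsilon}\Big]. \tag{15}
$$

For a free particle, the exponent is optimal (SM C). The IFTs assign an exponential cost only when $\epsilon>1$ or $q>1$. Equation (15) shows that the cost begins at $q+\epsilon>1$. For instance, a run that reaches unit efficiency at half the maximal mean cooling power has probability at most $e^{-\Gamma/16}$, however much the controller dissipates.

## VI. Fluctuations in jump processes

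Let $x$ now take finitely many values. The demon selects one of finitely many settings $i$, each with jump rates $k_i(x,x')$. We assume that $k_i(x,x')>0$ exactly when $k_i(x',x)>0$, and that the settings together connect all states.

A demon consists of a finite memory $y$, a rule $i(y)$, and memory jump rates $\omega_t(y,y'|x)$ that are piecewise continuous in time. The initial joint distribution is strictly positive. Write the master equation as $\dot p=L_x^*p+L_y^*p$. Following Ref. [4], with sums over the jumps $x\to x'$ of the system, define

$$
Q=\sum\ln\frac{k_{i(y)}(x',x)}{k_{i(y)}(x,x')},\qquad
S=\sum\ln\frac{p(x,y)}{p(x',y)}-\int\frac{L_x^*p}{p}\,dt'.
$$

Let $K_i(x,x')=k_i(x,x')^{1-\lambda_1}k_i(x',x)^{\lambda_1}$ for allowed jumps, zero for forbidden jumps, and $K_i(x,x)=-\sum_{x'\ne x}k_i(x,x')$. For a conditional distribution $\pi(i|x)$, set

$$
K^\pi(x,x')=\sum_i\pi(i|x)^{1-\lambda_2}\,\pi(i|x')^{\lambda_2}K_i(x,x'),\qquad
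\Lambda=\max_\pi\ \mathrm{pf}(K^\pi), \tag{16}
$$

where $\mathrm{pf}$ denotes the largest real eigenvalue.

**Theorem 3.** *Let $\lambda_1\in\mathbb R$ and $0<\lambda_2<1$. There is a constant $C_0$, depending only on the rates $k_i$ and on $\lambda_1,\lambda_2$, such that every demon satisfies*

$$
\big\langle e^{\lambda_1Q-\lambda_2S}\big\rangle\le C_0\,e^{t\Lambda}\qquad\text{for all }t.
$$

*Conversely, $\Lambda$ is the supremum of $\lim_{t\to\infty}t^{-1}\ln\langle e^{\lambda_1Q-\lambda_2S}\rangle$ over stationary demons whose memory holds only the current setting. Moreover, $\Lambda(\lambda_1,\lambda_2)=\Lambda(1-\lambda_1,1-\lambda_2)$.*

An optimization over memories of unlimited size thus reduces to one over matrices on the system's own states. The proof (SM D) uses data processing for a Rényi divergence of order $1/(1-\lambda_2)$, as do strong converses for channel coding with feedback [18].

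## VII. Conclusion

For diffusions with additive thermal noise, the three IFTs for heat and information flow are corners of an elliptope of universal inequalities. Its curved boundary fixes the least possible large-deviation cost of every outcome of feedback cooling of a free particle. For finite-state systems, the optimal growth rate of the generating function is given by an eigenvalue problem.

Our extremal controllers require unrestricted speed and a free choice of measurement noise. The upper bounds remain valid for a prescribed sensor or a limited dissipation budget, but the optimal exponents under those constraints remain open.

---

# Supplemental Material

## A. The two families of weights

Put $u=-\nabla_x\ln p$. Then

$$
\frac{\nabla_x\cdot J^x}{p}=\nabla_x\cdot D(F+u)-u\cdot(R+DF+Du).
$$

Because $W$ and $W'$ are independent, the Itô forms of (3) are

$$
\begin{aligned}
Q&=\Gamma-A-\sqrt2\int F\cdot\sigma\,dW,\\
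S&=-\Gamma+\int\big[2\nabla_x\cdot(Du)-u\cdot Du\big]dt'+\sqrt2\int u\cdot\sigma\,dW.
\end{aligned} \tag{S1}
$$

Hence $M_a=\exp[-\sqrt2\,a\int F\cdot\sigma\,dW-a^2A]$ is a positive local martingale starting at one, and $\langle M_a\rangle\le1$.

For the second family, put $g=u+bF$. Substituting (S1) into (6) gives

$$
N_b=\exp\Big[-\sqrt2\int g\cdot\sigma\,dW-\int g\cdot Dg\,dt'\Big]\,e^{\int V\,dt'},\qquad
V=-\frac{2\nabla_x\cdot(pDg)}{p}. \tag{S2}
$$

The first factor is the Girsanov weight that adds $-2Dg$ to the drift of $x$. We localize to avoid growth assumptions.

Write $X=(x,y)$. Fix an open ball, with exit time $t_e$. Choose a smooth, compactly supported function $0\le\chi\le1$ that equals one near the closed ball. Let $\hat X$ solve (1) after adding the drift $-2Dg$ and multiplying all drift and noise coefficients by $\chi$. Denote its generator by $\hat L$, and set

$$
\hat V=\frac{\partial_tp-\hat L^*p}{p}.
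$$

The Fokker–Planck equation shows that $\hat V=V$ on the ball. Define

$$
\phi_{t'}(X)=\mathbb E\Big[e^{\int_{t'}^t\hat V}\chi(\hat X_t)\,\Big|\,\hat X_{t'}=X\Big].
$$

The process $\hat X$ is frozen wherever $\chi=0$. Therefore $\phi$ vanishes outside the support of $\chi$ and depends only on the values of $\hat V$ on that compact set. By smooth dependence on initial conditions [19], which requires no ellipticity, $\phi$ is smooth in $X$. Between switching times it solves $\partial_{t'}\phi+\hat L\phi+\hat V\phi=0$. It follows that

$$
\frac{d}{dt'}\int p\,\phi=\int\big(\partial_{t'}p-\hat L^*p-\hat Vp\big)\phi=0.
$$

Girsanov's theorem, applied up to the exit time, now gives

$$
\big\langle N_b\,\mathbf 1_{t_e>t}\big\rangle\le\int p_0\,\phi_0=\int p_t\,\chi\le1.
$$

Let the ball increase to the whole space. Non-explosion and monotone convergence yield $\langle N_b\rangle\le1$.

With several baths, the system equation is $dx=(R+\sum_jD_jF_j)dt+\sqrt2\sum_j\sigma_jdW_j$. Then $S=\sum_jS_j$, and (S1) holds for each $j$. The product of the weights $M_{a_j}$ is again an exponential local martingale. The product of the $N_{b_j}$ has the form (S2), with added drift $-2\sum_jD_jg_j$ and potential $\sum_jV_j$. Both products therefore have mean at most one. Applying (7) to each bath with a common $\lambda_2$ proves (9). The endpoints $\lambda_2=0,1$ follow by Fatou's lemma.

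## B. The fast linear controller

### 1. Biased dynamics

For $k\in\mathbb R$, $c>0$ and large $\nu$, consider

$$
dx=-(kx+\nu y)\,dt+\sqrt2\,dW,\qquad dy=\nu(x-y)\,dt+\sqrt{2c\nu}\,dW'. \tag{S3}
$$

Here $D=1$, $F=-kx$, $R=-\nu y$ and $\Gamma=kt$. For $k=1$, this is model (2) in units $m=\gamma=T=1$, with $\kappa=1/\tau=\nu$ and $\Delta=2c/\nu$.

After division by $\nu$, the drift matrix and noise covariance are within $O(1/\nu)$ of

$$
\mathbf A_0=\begin{pmatrix}0&-1\\1&-1\end{pmatrix}\qquad\text{and}\qquad\mathrm{diag}(0,2c).
$$

The matrix $\mathbf A_0$ is stable, and $c(\mathbf A_0+\mathbf A_0^{\mathsf T})+\mathrm{diag}(0,2c)=0$. For large $\nu$, there is thus a stationary Gaussian state with covariance $c\mathbf 1+O(1/\nu)$. In this state, $u$ is a linear form whose coefficients differ from those of $x/c$ by $O(1/\nu)$.

Let $P$ be the stationary path law. For fixed real $\ell$, let $P_\ell$ have the same initial distribution, with $k$ replaced by $k-2\ell$ in the dynamics. The observables remain those of $P$. Under $P_\ell$, we have $dW=dW^\ell+\sqrt2\,\ell x\,dt$, where $W^\ell$ is a Wiener process, and

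$$
H\equiv\ln\frac{dP_\ell}{dP}=\sqrt2\,\ell\int x\,dW^\ell+\ell^2\int x^2dt'.
$$

The initial and stationary covariances under $P_\ell$ both equal $c\mathbf 1+O(1/\nu)$. The propagator is bounded uniformly in time and in large $\nu$, so the same estimate holds at all times. From (S1), with errors $O(1/\nu)$ uniformly in $t$,

$$
\frac{\langle Q\rangle_\ell}{t}\simeq k-k^2c+2k\ell c,\qquad
\frac{\langle S\rangle_\ell}{t}\simeq\frac1c-k+2\ell,\qquad
\frac{\langle H\rangle_\ell}{t}\simeq\ell^2c. \tag{S4}
$$

Jensen's inequality gives $\ln Z\ge\langle\lambda_1Q-\lambda_2S-\lambda_3\Gamma-H\rangle_\ell$. Choosing $\ell=\lambda_1k-\lambda_2/c$, we obtain

$$
\frac{\ln Z}{t}\ge-\lambda_1(1-\lambda_1)k^2c-\frac{\lambda_2(1-\lambda_2)}{c}
+(\lambda_1+\lambda_2-2\lambda_1\lambda_2-\lambda_3)k-O(1/\nu). \tag{S5}
$$

For $k=1$, $\lambda_3=0$ and $\lambda_1,\lambda_2\in[0,1]$, the supremum of the leading terms over $c$ is $\varphi$. Choosing first $c$ and then $\nu$ proves Theorem 2(b).

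### 2. Completion of Theorem 1

Put $\xi_1=k\sqrt c$ and $\xi_2=1/\sqrt c$. The leading terms of (S5) are

$$
-\tfrac14\big[(1-z_1^2)\xi_1^2+(1-z_2^2)\xi_2^2-2(z_3-z_1z_2)\xi_1\xi_2\big].
$$

If $Z\le1$ for all systems, the bracket is nonnegative on the half-plane $\xi_2>0$, and hence on the whole plane. Up to the sign of $\xi_1$, it is the quadratic form of the Schur complement of the first entry of $\mathbf C$. Thus $\mathbf C$ is positive semidefinite.

Now suppose that $Z=1$ for all systems and times. Then $\lambda\in[0,1]^3$ by (5). Take the stationary process $dx=-x\,dt+\sqrt2\,dW$ without a controller. Here $Q=S=(x_t^2-x_0^2)/2$, and a Gaussian integral gives

$$
Z=e^{-\lambda_3t}\big[1-(\lambda_1-\lambda_2)^2(1-e^{-2t})\big]^{-1/2}.
$$

This equals one for all $t$ only if $|\lambda_1-\lambda_2|=\lambda_3=1$, or if $\lambda_1=\lambda_2$ and $\lambda_3=0$. The first case gives two of the points (4).

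In the second case, suppose that $0<\lambda_1<1$. Then $Z\le\langle e^{Q-S}\rangle^{\lambda_1}\le1$, and $Z=1$ requires $Q=S$ almost surely. This fails in (S3) for $k=1$, $c\ne1$ and large $\nu$, by (S4) with $\ell=0$. Only the other two points of (4) remain. ∎

## C. The optimal large deviation function

### 1. Derivation of Eq. (11)

For $qs>0$, put $c=q/s$ and

$$
\beta(q,s)=\frac{(q+c-1)^2}{4c}=\frac{(qs+q-s)^2}{4qs}.
$$

With $\ell=\lambda_1-\lambda_2/c$, we have $\lambda_1q-\lambda_2s=\ell q$. The arithmetic–geometric mean inequality gives $\varphi\ge\ell(1-c)+c\ell^2$. Maximizing over $\ell$ shows that $B\le\beta$.

Let $\mathcal T_+$ be the set of $q,s>0$ with $|1-c|\le q\le1+c$. On this set, $1,c,q$ are the sides of a possibly degenerate triangle. Write the opposite angles as $\pi-2\theta_1$, $2\theta_2$ and $2(\theta_1-\theta_2)$. With the semiperimeter $d=(1+c+q)/2$, the half-angle formulas give

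$$
\lambda_1=\frac{d(d-1)}{cq},\quad
\lambda_2=\frac{(d-1)(d-q)}{q},\quad
\varphi=\frac{(d-1)(d-c)}{c},\quad
\ell=\frac{d-1}{c}\ge0. \tag{S6}
$$

Then $\ell q-\varphi=(d-1)^2/c=\beta$, so $B=\beta$ on $\mathcal T_+$. Both functions satisfy (14), so they agree on $\mathcal T=\mathcal T_+\cup(-\mathcal T_+)$. Also, $B(0,0)=0$.

In the open first quadrant, the conditions $q\le1-c$, $q\le c-1$ and $q\ge1+c$ are the first three cases of (11). The third quadrant follows by reflection through the origin. The closed second and fourth quadrants belong to the first and second cases, respectively. Thus the last case of (11) lies in $\mathcal T$.

Each of the other four regions is convex and is bounded by a hyperbola branch contained in $\mathcal T\cup\{0\}$. On this branch, $B$ equals the stated affine function, because

$$
\begin{aligned}
4qs\,\beta&=(qs+q-s)^2, & 4qs\,(\beta-q+s)&=(qs-q+s)^2,\\
4qs\,(\beta-q+1)&=(qs-q-s)^2, & 4qs\,(\beta+s+1)&=(qs+q+s)^2.
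\end{aligned}
$$

Every interior point of the region lies on a chord of the branch. By convexity, $B$ is at most the affine function there. The reverse inequality follows by choosing a corner of $[0,1]^2$ in (10). This proves (11). The same identities show that $B$ strictly exceeds all four affine functions in the last case.

### 2. Proof of Theorem 2(c)

For $(q,s)\in\mathcal T$, use (S3) with $k=1$, $c=q/s$ and $\ell=(q+c-1)/2c$. At the origin, use $c=1$ and $\ell=0$. The three rates in (S4) are then $q$, $s$ and $B(q,s)$.

Any other point is a convex combination of two such points, with $B$ affine on the segment between them. Use the two parameter pairs $(c,\ell)$ in succession, for the corresponding fractions of $[0,t]$. After the switch, the covariances under both path laws relax exponentially. The means of $(Q,S,H)/t$ under the biased law are therefore

$$
(q,s,B)+O(1/\nu)+O(1/t).
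$$

Fix $\nu$ so that the $O(1/\nu)$ errors are below $\delta/4$. The biased process is Gaussian with exponentially decaying correlations. Each of $Q,S,H$ is a deterministic term, plus a time integral of a quadratic form, plus an Itô integral of a linear form. The coefficients are bounded in time, so the variances are $O(t)$.

Let $\mathcal O$ be the event in (13). By Chebyshev's inequality, $\mathcal O\cap\{H\le t(B+\delta/2)\}$ has biased probability at least $1/2$ for large $t$. Hence

$$
P(\mathcal O)=\big\langle e^{-H}\mathbf 1_{\mathcal O}\big\rangle_\ell\ge\tfrac12e^{-t(B+\delta/2)}.
$$

Since $\Gamma=t$ in these units, this proves (13). ∎

### 3. Proof of Eq. (15)

Use (S6) with $c=\epsilon$. On the event in (15),

$$
\lambda_1Q-\lambda_2S\ge\ell Q\ge\ell q\Gamma.
$$

By (12) and Markov's inequality, its probability is at most $e^{-\Gamma(\ell q-\varphi)}=e^{-\Gamma\beta(q,q/\epsilon)}$. In the variables $(Q/\Gamma,S/\Gamma)$, the event contains open squares arbitrarily close to $(q,q/\epsilon)$. Theorem 2(c) and the continuity of $B$ show that the exponent cannot be increased. ∎

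## D. Proof of Theorem 3

### 1. Upper bound

Let $\mathcal Z_t(x,y)$ be the average of $e^{\lambda_1Q-\lambda_2S}$ restricted to trajectories ending at $(x,y)$. It obeys

$$
\dot{\mathcal Z}(x',y)=\sum_x\mathcal Z(x,y)K_{i(y)}(x,x')\Big[\frac{p(x',y)}{p(x,y)}\Big]^{\lambda_2}
+\Big[\lambda_2\frac{L_x^*p}{p}\mathcal Z+L_y^*\mathcal Z\Big](x',y). \tag{S7}
$$

Put $f=\mathcal Z/p$ and $\alpha=1/(1-\lambda_2)$. For a positive function $h(x)$, define

$$
\Phi=\sum_{x,y}h^\alpha p\,f^\alpha,\qquad\text{so that}\qquad
\dot\Phi=\sum_{x,y}h^\alpha\big[\alpha f^{\alpha-1}\dot{\mathcal Z}-(\alpha-1)f^\alpha\dot p\big].
$$

The terms containing $L_x^*p$ cancel, since $\alpha\lambda_2=\alpha-1$. With $f'=f(x,y')$, a memory transition $y\to y'$ contributes

$$
h^\alpha p\,\omega_t\big[\alpha f f'^{\,\alpha-1}-f^\alpha-(\alpha-1)f'^{\,\alpha}\big].
$$

This is nonpositive by Young's inequality. In terms of the probability distribution $\rho=h^\alpha pf^\alpha/\Phi$, the remaining terms give

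$$
\frac{\dot\Phi}{\alpha\Phi}\le\sum_{y,x,x'}K_{i(y)}(x,x')\,\rho(x,y)^{1-\lambda_2}\rho(x',y)^{\lambda_2}\frac{h(x')}{h(x)}.
$$

Now merge memory states with the same setting, putting $\rho(x,i)=\sum_{y:\,i(y)=i}\rho(x,y)$. The diagonal terms are unchanged. By Hölder's inequality, the off-diagonal terms can only increase. Therefore $\dot\Phi\le\alpha\Phi\max_\rho\Psi(\rho,h)$, where

$$
\Psi(\rho,h)=\sum_{i,x,x'}K_i(x,x')\,\rho(x,i)^{1-\lambda_2}\rho(x',i)^{\lambda_2}\frac{h(x')}{h(x)}.
$$

Initially $f=1$, and at all times $\sum pf\le(\sum pf^\alpha)^{1/\alpha}$. Integration thus yields

$$
\big\langle e^{\lambda_1Q-\lambda_2S}\big\rangle\le\frac{\max h}{\min h}\exp\Big[t\max_\rho\Psi(\rho,h)\Big]. \tag{S8}
$$

The right side no longer depends on the demon.

The function $\Psi$ is continuous, concave in $\rho$ on a compact simplex, and convex in $\ln h$. Sion's minimax theorem [20] gives $\inf_h\max_\rho\Psi=\max_\rho\inf_h\Psi$. The infimum on the left is attained. Indeed, $\Psi$ is unchanged by rescaling $h$, and for uniform $\rho$, connectedness implies $\Psi\to\infty$ as $\max h/\min h\to\infty$.

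It remains to show that $\inf_h\Psi(\rho,h)\le\Lambda$ for each $\rho$. Write $\rho(x,i)=n(x)\pi(i|x)$, and take $\Lambda'>\mathrm{pf}(K^\pi)$. Since $K^\pi$ has nonnegative off-diagonal entries, the vector

$$
\psi=\int_0^\infty e^{t(K^\pi-\Lambda')}\mathbf 1\,dt
$$

is positive and satisfies $K^\pi\psi\le\Lambda'\psi$. Choose $h=\psi/n^{\lambda_2}$ on the support of $n$, and any positive values elsewhere. Then

$$
\Psi=\sum_{x,x'\in\operatorname{supp}n}n(x)K^\pi(x,x')\frac{\psi(x')}{\psi(x)}\le\Lambda'.
$$

Letting $\Lambda'$ decrease to $\mathrm{pf}(K^\pi)$ gives $\inf_h\Psi\le\Lambda$. Inserting the minimax choice of $h$ into (S8) proves the upper bound.

### 2. Attainability and symmetry

Fix a strictly positive $\pi$. Let the memory be the setting itself, with jump rates $\nu\pi(i'|x)$, and let $p_\nu$ be the stationary distribution. Any limit point as $\nu\to\infty$ is invariant under the memory jumps, so it has the form $n(x)\pi(i|x)$. It also satisfies $\sum_iL_x^*p=0$. Thus $n$ is the unique, positive stationary distribution of the averaged rates $\sum_i\pi(i|x)k_i(x,x')$, and $p_\nu\to n\pi$.

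The generator adjoint to (S7) is $\nu(\Pi-1)+\mathbf T_\nu$, where $(\Pi\psi)(x)=\sum_i\pi(i|x)\psi(x,i)$ and $\mathbf T_\nu$ converges to a matrix $\mathbf T$. Its Perron eigenvalue $\mu_\nu$ is the growth rate of the generating function. This eigenvalue lies between the extreme row sums of $\mathbf T_\nu$, so it stays bounded.

Along any subsequence, we may extract a further one on which $\mu_\nu\to\mu_\infty$ and the normalized positive eigenvectors converge to some nonzero $\psi\ge0$. Dividing the eigenvalue equation by $\nu$ gives $\Pi\psi=\psi$. Applying $\Pi$ to the same equation gives $\Pi\mathbf T\psi=\mu_\infty\psi$.

On functions of $x$, the matrix $\Pi\mathbf T$ equals $n^{-\lambda_2}K^\pi n^{\lambda_2}$, because the term $\lambda_2L_x^*p/p$ averages to zero. This matrix is irreducible, so a nonnegative eigenvector must belong to its Perron eigenvalue. Hence $\mu_\nu\to\mathrm{pf}(K^\pi)$. By continuity, the supremum over strictly positive $\pi$ is $\Lambda$.

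Finally, the substitution $(\lambda_1,\lambda_2)\to(1-\lambda_1,1-\lambda_2)$ transposes $K^\pi$ and therefore leaves $\Lambda$ unchanged. ∎

## References

1. J. M. R. Parrondo, J. M. Horowitz and T. Sagawa, Nat. Phys. **11**, 131 (2015).
2. A. E. Allahverdyan, D. Janzing and G. Mahler, J. Stat. Mech. P09011 (2009); J. M. Horowitz and M. Esposito, Phys. Rev. X **4**, 031015 (2014).
3. T. Sagawa and M. Ueda, Phys. Rev. Lett. **104**, 090602 (2010).
4. N. Shiraishi and T. Sagawa, Phys. Rev. E **91**, 012130 (2015).
5. M. L. Rosinberg and J. M. Horowitz, *Continuous information flow fluctuations*, arXiv:1607.05438.
6. M. L. Rosinberg, G. Tarjus and T. Munakata, *Heat fluctuations for underdamped Langevin dynamics*, arXiv:1510.08617.
7. J. M. Horowitz and H. Sandberg, New J. Phys. **16**, 125007 (2014).
8. K. Kumasaki, K. Tojo, T. Sagawa and K. Funo, *Thermodynamic uncertainty relation for feedback cooling*, arXiv:2508.06174.
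9. A. Dechant, J. Hüpfl, S. Kobayashi, S. Ito and S. Rotter, *Precision and cost of feedback cooling*, arXiv:2508.12875.
10. T. R. Gingrich, J. M. Horowitz, N. Perunov and J. L. England, Phys. Rev. Lett. **116**, 120601 (2016); T. Tanogami, T. Van Vu and K. Saito, Phys. Rev. Research **5**, 043280 (2023).
11. Y. Oh, E. Kwon and Y. Baek, *Quantifying information flow along a stochastic trajectory*, arXiv:2605.13509.
12. L. H. Cheung, *Entropy production decomposition and fluctuation theorems under continuous feedback: From prescribed to stochastic protocols*, arXiv:2611.16070.
13. M. Laurent and S. Poljak, Linear Algebra Appl. **223/224**, 439 (1995).
14. R. Chetrite and K. Gawędzki, Commun. Math. Phys. **282**, 469 (2008).
15. T. J. Lyons and W. Zheng, Astérisque **157–158**, 249 (1988).
16. F. L. Curzon and B. Ahlborn, Am. J. Phys. **43**, 22 (1975).
17. G. Verley, M. Esposito, T. Willaert and C. Van den Broeck, Nat. Commun. **5**, 4721 (2014).
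18. S. Arimoto, IEEE Trans. Inf. Theory **19**, 357 (1973); Y. Polyanskiy and S. Verdú, *Arimoto channel coding converse and Rényi divergence*, Proc. 48th Allerton Conference (2010).
19. H. Kunita, *Stochastic Flows and Stochastic Differential Equations* (Cambridge University Press, 1990).
20. M. Sion, Pacific J. Math. **8**, 171 (1958).
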